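\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Digital herders with growing memory:\\ an exact criterion for the phase transition\\ in a voting model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential voting model of Hisakado and Mori. A fraction $1-p$ of the voters are independents, who are correct with probability $q>1/2$. The others are digital herders, who follow the majority of the latest $r_t$ votes. We allow any memory $r_t$ that increases to infinity by steps of $0$ or $1$. We prove that the share of correct votes converges almost surely. Its limit has two peaks if and only if $b=(1-p)q<1/2$ and $\sum_t r_t^{-1/2}\{4b(1-b)\}^{r_t/2}<\infty$. The critical point is therefore $p_c=1-(1-\sqrt{1-e^{-2\gamma}})/(2q)$, where $\gamma=\limsup(\log t)/r_t$. For $r_t=\lfloor\gamma^{-1}\log t\rfloor$, the probability of a wrong cascade just above $p_c$ has order $\exp(-\mathrm{const}/\sqrt{p-p_c})$, with an explicit constant. A correction of order $\log\log t$ to the memory can change this into a power law or a jump. Finally, for $q<1$ and $b<1/2$, we find up to a constant factor the smallest error probability of the herders over all such memories.
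\end{abstract}

\section{Introduction}

Imitation lets a population share what a few of its members know. It can also preserve an early mistake, and the result is called an information cascade \cite{BHW}. In statistical physics, the onset of such cascades is treated as a phase transition. Curty and Marsili \cite{CM}, for example, found that a right and a wrong consensus coexist in a forecasting game once the herders are numerous enough.

Hisakado and Mori \cite{HM} introduced a sequential model of this transition. Each voter is an independent with probability $1-p$, and is then correct with probability $q$. Otherwise the voter is a digital herder, who copies the majority of the latest $r$ votes. They solved the case $r=\infty$, in which all earlier votes are visible. The limiting share of correct votes has one peak below
\begin{equation}
p_c=1-\frac1{2q}\label{old}
\end{equation}
and two peaks above it. The weight of the wrong peak vanishes linearly at $p_c$.

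A mean field approximation in \cite{HM} also predicted a transition for $3\le r<\infty$. The same authors later pointed out that there is none for constant $r$ \cite{HM2}. For constant $r$, Pinsky \cite{Pin} computed the stationary law and the limiting share exactly, together with the limit of the share as $r\to\infty$. The transition must therefore appear somewhere between constant and complete memory. In \cite{HM2} it is argued, from a two-state approximation and simulations, that a sufficiently slow memory of order $\log t$ selects the good equilibrium, whereas a memory of order $t$ does not. This is the closest earlier work, and the comparison of growing memory with annealing comes from there. Other work treats a fixed number of references on a network \cite{HNM}, or a linear response to a proportionally growing window \cite{HX}. To our knowledge, the boundary between the two behaviors has not been determined.

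Here we determine it for every $q>1/2$ and every memory $r_t$ that increases to infinity by steps of $0$ or $1$. Theorem \ref{main} gives a necessary and sufficient condition for two peaks, and it also decides the critical cases. Formula (\ref{old}) turns out to hold exactly when $r_t/\log t\to\infty$. At logarithmic memory both the position and the nature of the transition change. The condition has the form of Hajek's criterion for simulated annealing \cite{Haj}. That theorem concerns a fixed finite state space, whereas ours grows with time. For moving sums without feedback, the logarithmic scale and its $\log\log$ correction are familiar from the Erd\H{o}s--R\'enyi--Shepp laws \cite{DDL}.

Section 2 defines the model. In section 3 we bound the law of the visible votes, uniformly over the memory. In section 4 we give the rate of escape from a wrong cascade, including its prefactor. Section 5 proves the criterion, and section 6 describes the critical behavior. Section 7 finds the best rate of learning. Section 8 concludes, and the appendix derives the escape rate.

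\section{Model}

There is a correct candidate $C_1$ and a wrong candidate $C_0$. We put $\sigma_t=+1$ if voter $t$ chooses $C_1$, and $\sigma_t=-1$ otherwise. Let $Z_t$ be the share of $C_1$ among the first $t$ votes.

A \emph{schedule} is a deterministic sequence with
\begin{equation}
r_0=0,\qquad r_{t+1}-r_t\in\{0,1\},\qquad r_t\to\infty .
\end{equation}
Voter $t+1$ sees the window $X_t=(\sigma_i:t-r_t<i\le t)$, whose sum we denote by $D_t$. Thus the memory never shrinks, and a forgotten vote is never seen again. The case $r=\infty$ of \cite{HM} is $r_t=t$. A herder follows the sign of $D_t$ and tosses a fair coin if $D_t=0$.

We assume $0<p<1$ and $1/2<q\le1$, and we set
\[
b=(1-p)q,\qquad a=p+b,\qquad g=\frac{a+b}2,\qquad \rho_x=2\sqrt{x(1-x)},\qquad \omega=\frac{\rho_a}{\rho_b}.
\]
Since $1-a<b<a$, we have $g>1/2$ and $0\le\omega<1$. Let $U_i$, $i\in\mathbb Z$, be independent and uniform on $[0,1]$. The model is realized by
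\begin{equation}
\sigma_{t+1}=+1\iff U_{t+1}\le f(D_t),\qquad
f(D)=\begin{cases}a&D>0,\\ g&D=0,\\ b&D<0.\end{cases}\label{rule}
\end{equation}
Voter $t$ is a herder when $b<U_t\le a$. The construction is \emph{monotone}: raising the initial window, raising $b$, or lowering any $U_i$ can only raise the later votes.

Put $\xi^x_i=+1$ if $U_i\le x$, and $\xi^x_i=-1$ otherwise. Let $X^x_t$ and $S^x_t$ be the window and its sum formed from $\xi^x$ in place of $\sigma$. Then $\xi_i^b\le\sigma_i\le\xi_i^a$. We call a time $t$ \emph{good} if $X_t=X^a_t$ and $D_t>0$, and \emph{bad} if $X_t=X^b_t$ and $D_t<0$. By (\ref{rule}),
\begin{equation}
\begin{aligned}
t\text{ good and }S^a_{t+1}>0&\ \Longrightarrow\ t+1\text{ good},\\
t\text{ bad and }S^b_{t+1}<0&\ \Longrightarrow\ t+1\text{ bad}.
\end{aligned}\label{stay}
\end{equation}

\emph{Level} $k$ is the set of times with $r_t=k$. We write it as $[T_k,T_{k+1})$ and put $\ell_k=T_{k+1}-T_k$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. For $r_t=r\ge1$, the Chernoff bound and Stirling's formula give
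\begin{equation}
\begin{aligned}
&\PP(S^a_t\le0)\le\rho_a^r,&&\PP(S^a_t\le0)\le Cr^{-1/2}\rho_a^r,\\
&\PP(S^b_t\ge0)\le\rho_b^r,&&\PP(S^b_t\ge-2)\le Cr^{-1/2}\rho_b^r\qquad(b<1/2).
\end{aligned}\label{bin}
\end{equation}
For fixed $q$, the constants here and in sections 3 and 4 do not depend on the schedule. They are uniform for $p$ in compact subsets of $(1-1/(2q),1)$, which is the range where $b<1/2$.

\section{Exact bounds for the visible votes}

The first bound below says that a window without a correct majority is never more likely than it would be under independent votes with probability $b$. The second bound goes in the opposite direction.

\begin{lemma}\label{comp}
The following hold for every schedule and every $t$.

(a) If a word $x$ of length $r_t$ has $i$ entries $+1$ and $j\ge i$ entries $-1$, then
\[
\PP(X_t=x)\le b^i(1-b)^j .
\]

(b) If $q<1$ and $b<1/2$, then every coordinatewise nonincreasing function $\varphi\ge0$ satisfies
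\[
\EE\,\varphi(X_t)\ge c\,\omega^{r_t}\,\EE[\varphi(X^b_t);\,S^b_t<0].
\]
\end{lemma}

\begin{proof}
We may assume $q<1$, because (a) extends to $q=1$ by continuity. The case $r_t=0$ is trivial. Put
\begin{equation}
A=\frac{1-b}{1-g},\qquad B=\frac{a(1-g)}{g(1-b)}.\label{AB}
\end{equation}
Since $g>1/2$,
\begin{equation}
B=\frac{1+\frac p{2g}}{1+\frac p{2(1-g)}}<1,\qquad
\frac{\omega^2}B=\frac{g(1-a)}{b(1-g)}=\frac{1-\frac p{2(1-g)}}{1-\frac p{2g}}<1,\qquad \frac1A<B.\label{ineq}
\end{equation}
Give a word of length $r\ge1$, with $i$ entries $+1$ and $j=r-i$ entries $-1$, the weight
\[
w_r(i)=\begin{cases}
b^i(1-b)^j& i<j,\\
A\,b^i(1-b)^j& i=j,\\
\omega^{-r-1}a^i(1-a)^j& i>j,\ r\text{ odd},\\
B^{-1}\omega^{-r}a^i(1-a)^j& i>j,\ r\text{ even}.
\end{cases}
\]
Up to normalization, this is Pinsky's invariant measure \cite{Pin}. Substitution shows that
\[
w_r(i)f(2i-r)=w_r(i+1)\{1-f(2i+2-r)\}\qquad(0\le i<r).
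\]
Hence appending one vote by (\ref{rule}) turns $w_r$ into an exchangeable measure $\hat w_r$ on words of length $r+1$. Deleting the oldest vote then has the same effect as deleting the newest. So $w_r$ is invariant under a step with $r_{t+1}=r_t=r$.

For a step at which the memory grows, we compare $\hat w_r$ with $w_{r+1}$. The ratio $\hat w_r/w_{r+1}$ depends only on the sign of the sum of the word:
\begin{equation}
\begin{array}{c|ccc}
&\text{negative}&\text{zero}&\text{positive}\\ \hline
r\text{ odd}&1&1/A&B\\
r\text{ even}&1&&\omega^2/B
\end{array}\label{table}
\end{equation}
All these ratios are at most $1$. At time $T_1$ the words $-1$ and $+1$ have probabilities $1-g=w_1(0)/A$ and $g=(\omega^2/B)w_1(1)/A$. By induction, the law of $X_t$ is at most $w_{r_t}/A$ for all $t\ge T_1$. This proves (a).

For (b), let $\pi_r$ and $\hat\pi_r$ be the normalizations of $w_r$ and $\hat w_r$. Write $\pi^-,\pi^0,\pi^+$ for the masses that $\pi_{r+1}$ gives to the three signs. Since $b<1/2$, we have $\pi^0/\pi^-\to0$ as $r\to\infty$. Hence there is $R\ge1$ such that $\pi^-+\pi^0/A+B\pi^+\ge B$ for odd $r\ge R$. By (\ref{ineq}) and (\ref{table}), for every $r\ge R$ the density $\hat\pi_r/\pi_{r+1}$ is at least $1$ on negative sums and at most $1$ on the other sums. The sum is therefore stochastically smaller under $\hat\pi_r$ than under $\pi_{r+1}$. Both laws are exchangeable, so the same order holds for the words.

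With probability at least $(1-a)^R$, the window at time $T_R$ consists only of $-1$. Given this event, monotonicity and induction show that $X_t$ is stochastically below $\pi_{r_t}$ for all $t\ge T_R$. Thus $\EE\varphi(X_t)\ge(1-a)^R\pi_{r_t}(\varphi)$. The total mass of $w_r$ is at most $A+\omega^{-r-2}$, and (b) follows for $t\ge T_R$. For $t<T_R$ we have directly $\EE\varphi(X_t)\ge(1-a)^R\max\varphi$.
\end{proof}

\section{Escape rate for constant $r$}

In this section $b<1/2$. Put $u=2a-1$ and $v=1-2b$. With $B$ as in (\ref{AB}), define
\begin{equation}
\lambda_r=\kappa_{r\bmod2}\;r^{-1/2}\rho_b^{\,r},\qquad
\kappa_0=\frac{uv}{\sqrt{2\pi}\,(u+Bv)},\qquad
\kappa_1=\frac{uv\,\rho_b}{\sqrt{2\pi}\,(u+v)}.\label{rate}
\end{equation}
We show that $\lambda_r$ is asymptotically the rate, per vote, at which a wrong cascade ends.

Run the model with constant memory $r$ over the \emph{block} $(0,n]$, where $n=r^2$. Consider two events:
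\begin{itemize}
\item[$E$:] started at time $0$ from $(-1,\dots,-1)$, the process has $D_t>0$ for all $t\in[n-r,n]$;
\item[$F$:] started at time $0$ from $X^b_0$, the process has $D_t\ge0$ for some $t\in[n-r,n]$.
\end{itemize}
By monotonicity, $E\subset F$. The event $E$ depends only on $U_1,\dots,U_n$, and it makes time $n$ good whatever the initial window. If time $0$ is bad and $F$ fails, then time $n$ is bad.

\begin{lemma}\label{escape}
Let $\delta_r=(\log r)^4/r$. As $r\to\infty$, both $\PP(E)$ and $\PP(F)$ equal $r^2\lambda_r\{1+O(\delta_r)\}$. This holds uniformly for $(a,b)$ in compact subsets of $(1/2,1]\times(0,1/2)$, and it does not require $a+b>1$.
\end{lemma}

The proof is in Appendix A. We write $e_r=\PP(E)$ and $y(t)=\PP(t\text{ is not good})$. Suppose that $k$ is large and that the memory equals $k$ throughout $[t,t+k^2]$. By (\ref{stay}), (\ref{bin}) and the independence of $E$ from the past,
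\[
y(t+k^2)\le(1-e_k)\,y(t)+Ck^{3/2}\rho_a^k .
\]
Lemma \ref{escape} gives $k^{3/2}\rho_a^k/e_k\le C\omega^k$. Over $N$ consecutive blocks with memory $k$ we obtain
\begin{equation}
y(t+Nk^2)\le e^{-Ne_k}y(t)+C\omega^k .\label{blocks}
\end{equation}

For a general schedule, split $(T_k,T_{k+1}]$ into $N_k=\lfloor(\ell_k-1)/k^2\rfloor$ blocks followed by at most $k^2$ \emph{leftover} times. Each single step in this interval raises $y$ by at most $\rho_a^k$, and $k^2\rho_a^k\le C\omega^k$. Thus, for large $k$,
\begin{equation}
y(T_{k+1})\le e^{-N_ke_k}y(T_k)+C\omega^k,\qquad
y(t)\le y(T_k)+C\omega^k\quad(T_k\le t<T_{k+1}).\label{rec}
\end{equation}

\section{Phase transition for growing $r$}

Define
\[
\Sigma_x=\sum_{t:\,r_t\ge1}\frac{\{4x(1-x)\}^{r_t/2}}{\sqrt{r_t}}=\sum_{k\ge1}\ell_k\,k^{-1/2}\rho_x^k .
\]

\begin{theorem}\label{main}
Let $0<p<1$ and $1/2<q\le1$, and take any schedule. Then $Z_t$ converges almost surely to a limit $Z\in\{b,a\}$. Put $\alpha=\PP(Z=b)$.

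(i) If $b<1/2$ and $\Sigma_b<\infty$, then $0<\alpha<1$. Almost surely, all but finitely many herders choose the same candidate.

(ii) In all other cases $\alpha=0$. The number of herders who choose $C_0$ is then almost surely finite if $\Sigma_a<\infty$, and almost surely infinite if $\Sigma_a=\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: case (i).} Lemma \ref{comp}(a) and (\ref{bin}) give $\sum_t\PP(-2\le D_t\le0)<\infty$. Hence $D_t$ eventually avoids $\{-2,-1,0\}$. Its increments are at most $2$ in absolute value, so its sign is eventually constant and nonzero. Thus $\sigma$ eventually agrees with $\xi^a$ or with $\xi^b$, and $Z_t$ tends to $a$ or to $b$.

Choose $t_0\ge T_1$ with $\sum_{t\ge t_0}\PP(S^b_t\ge0)<1$, and condition on $U_1,\dots,U_{t_0}>g$. Then the first $t_0$ votes are $-1$, and $t_0$ is bad. The conditioning only lowers the sums $S^b_t$. By (\ref{stay}), all later times are bad with positive probability, so $\alpha>0$. Since $\Sigma_a\le\Sigma_b$, the same argument with $U_1,\dots,U_{t_0}\le g$ gives $\alpha<1$.

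\emph{Step 2: in case (ii), almost surely, either $D_t>0$ for all large $t$ or there are infinitely many good times.}

Suppose first that $b<1/2$ and $\Sigma_b=\infty$. Since $N_kk^2\ge\ell_k-k^2$ and $\sum_kk^2\lambda_k<\infty$, Lemma \ref{escape} gives $\sum_kN_ke_k=\infty$. The events $E$ of different blocks are independent, so infinitely many of them occur.

Suppose next that $b\ge1/2$, so that $\sigma_i\ge\xi_i^{1/2}$. Put
\[
M_t=\sup_{n\ge0}\ \max_{0\le j\le\min(n,r_t)}\Big(\sum_{i=1}^j\xi^{1/2}_{t-r_t+i}-\sum_{i=1}^n\xi^a_{t+i}\Big),\qquad
H_t=\{S^{1/2}_t>M_t\}.
\]
Let $s\ge t$ satisfy $s-r_s\le t$. Between times $t$ and $s$, at most $\min(s-t,r_t)$ votes leave the window. So if $D$ is positive on $[t,s)$, then $D_s\ge S_t^{1/2}-M_t$. By induction, $H_t$ implies $D_s>0$ for every such $s$. Either this covers all $s\ge t$, or some $s\ge t$ has $s-r_s=t$, and that $s$ is good.

It remains to show that $H_t$ occurs infinitely often. Since $a>1/2$, the strong law shows that the variables $M_t$ are tight. By the central limit theorem, $\PP(S_t^{1/2}-M_t>4m)\to1/2$ for each fixed $m$. For $t\ge m$, changing $U_1,\dots,U_m$ alters $S_t^{1/2}-M_t$ by at most $4m$. Therefore
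\[
\PP(H_t\text{ infinitely often}\mid U_1,\dots,U_m)\ge1/2\qquad\text{for every }m.
\]
L\'evy's zero--one law completes this step.

\emph{Step 3: almost surely, if there are infinitely many good times, then the good times have density one.}

Choose $b'\le b$ with $1-a<b'<1/2$, and choose $\theta$ with $\rho_a<\theta<\rho_{b'}$. Put $m_k=k^2\lceil\theta^{-k}\rceil$. Run the model with parameters $(a,b')$ and constant memory $k$, starting from $(-1,\dots,-1)$ at time $t-m_k$. Let $V_{k,t}$ be the indicator that $t$ is not good for this process. For each $k$, the sequence $(V_{k,t})_{t\in\mathbb Z}$ is stationary. By (\ref{blocks}) for $(a,b')$, we have $\EE V_{k,t}\le Ce^{-ck}$.

Call a time $t$ of level $k$ \emph{early} if $t<T_k+m_k$, and \emph{late} otherwise. By monotonicity, a late time with $V_{k,t}=0$ is good for the original process. Almost surely, the following hold for all large $k$:
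\begin{enumerate}
\item $S^a_t>0$ at every early time of level $k$;
\item $V_{k,T_{k+1}-1}=0$;
\item $\sum_{i=0}^{n-1}V_{k,T_k+m_k+i}\le n/k$ for all $n\ge1$.
\end{enumerate}
Indeed, they fail with probabilities at most $m_k\rho_a^k$, $Ce^{-ck}$ and $Cke^{-ck}$, which are summable. The last bound is the maximal ergodic inequality.

Suppose that a large level $k$ contains a good time. Then its last time is good, by property 2 if that time is late, and by property 1 and (\ref{stay}) if it is early. All early times of level $k+1$ are then good by property 1. By induction, the same holds at every later level. By property 3, in every initial segment of a later level $j$ at most a fraction $1/j$ of the times are not good. This proves the claim.

After a good time $t$ we have $\sigma_{t+1}=\xi^a_{t+1}$. Steps 2 and 3 therefore give $Z_t\to a$ almost surely in case (ii).

\emph{Step 4: the number of wrong herders in case (ii).} If $\Sigma_a<\infty$, then $S^a_t>0$ for all large $t$ by (\ref{bin}). Step 2 and (\ref{stay}) give $D_t>0$ for all large $t$.

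If $\Sigma_a=\infty$, then $a<1$. Apply Lemma \ref{escape} to the model $(a,b')$ with all signs reversed, which has parameters $(1-b',1-a)$. For each block of a large level $k$, this gives an event that depends only on the $U_i$ of the block and has probability at least $ck^{3/2}\rho_a^k$. On this event the $(a,b')$ process ends the block with a negative sum, from any initial window. Starting it from $X^a$ and using (\ref{stay}), we see that $S^a_t\le0$ at the start of the block or within it. As in Step 2, infinitely many of these independent events occur. Hence $D_t\le S^a_t\le0$ infinitely often. At each such time, the next voter is a herder who chooses $C_0$ with conditional probability at least $p/2$. The conditional Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{corollary}\label{crit}
Let $1/2<q\le1$, and let $\gamma=\limsup_{t\to\infty}(\log t)/r_t\in[0,\infty]$. Then $\alpha=0$ for $p<p_c$ and $\alpha>0$ for $p>p_c$, where
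\begin{equation}
p_c=1-\frac{1-\sqrt{1-e^{-2\gamma}}}{2q}.\label{pc}
\end{equation}
\end{corollary}

\begin{proof}
If $\rho_x<e^{-\gamma}$, the terms of $\Sigma_x$ are eventually at most $t^{-1-c}$, so the series converges. Conversely, the terms are nonincreasing in $t$. Convergence therefore makes $t\,r_t^{-1/2}\rho_x^{r_t}$ bounded, which gives $\rho_x\le e^{-\gamma}$. Solving $\rho_b=e^{-\gamma}$ with $b\le1/2$ yields (\ref{pc}).
\end{proof}

Thus the critical point equals (\ref{old}) if and only if $r_t/\log t\to\infty$. Wrong cascades are excluded for all $p<1$ if and only if $\liminf r_t/\log t=0$.

For example, take $q=0.6$ and $p=0.5$, as in the simulations of \cite{HM2}, and let $r_t\sim z\log t$. Then $Z=a$ almost surely for $z<1/\log(1/\rho_b)\approx11.47$, and there are two peaks for larger $z$. The one-peak phase divides at $z=1/\log(1/\rho_a)\approx4.48$. Infinitely many herders are wrong below this value, and finitely many above it. With $q=0.6$ and $z=3$, a transition still occurs as $p$ increases, at $p_c\approx0.748$.

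\section{Critical behavior}

The order parameter used in \cite{HM} is $\mathrm{Var}(Z)$, which equals $p^2\alpha(1-\alpha)$. To estimate it, we put
\[
\Lambda_k=\sum_{j>k}\ell_j\lambda_j,\qquad
\Psi=\inf_{k\ge0}\big\{k\log(1/\omega)+\Lambda_k\big\},
\]
with $\Psi=\Lambda_0$ when $q=1$. The first term in the braces is the cost of being in a wrong cascade at level $k$ in equilibrium. The second is the cost of never escaping afterwards.

\begin{theorem}\label{prob}
Fix $1/2<q\le1$, a schedule, a compact set $J\subset(1-1/(2q),1)$ and $0<\eta<1$. There is a constant $C$ such that, for all $p\in J$,
\[
C^{-1}e^{-(1+\eta)\Psi}\le\alpha\le Ce^{-(1-\eta)\Psi}.
\]
\end{theorem}

\begin{proof}
If $\Sigma_b=\infty$, then $\Psi=\infty$ and $\alpha=0$. Assume $\Sigma_b<\infty$. By Lemma \ref{escape}, there is $C'$ such that for all large memories $j$,
\[
e_j\ge j^2\lambda_j(1-C'\delta_j),\qquad -\log\{1-\PP(F)\}\le j^2\lambda_j(1+C'\delta_j).
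\]
Fix $k_0\ge1$ so that these bounds, (\ref{rec}) and $C'\delta_j\le\eta$ hold for $j>k_0$. For $k\ge k_0$, put $\Lambda_k^\pm=\sum_{j>k}\ell_j\lambda_j(1\pm C'\delta_j)$.

On $\{Z=b\}$ we have $D_t<0$ eventually, so $\alpha\le\liminf_m y(T_m)$. Also $\sum_{j>k}N_je_j\ge\Lambda^-_k-C$. Iterating (\ref{rec}) gives
\begin{equation}
\alpha\le Ce^{-\Lambda^-_{k_0}}+C\sum_{k>k_0}\omega^ke^{-\Lambda^-_k}.\label{up}
\end{equation}

For the lower bound, let $k\ge k_0$ and $t=T_{k+1}$. Let $\varphi(x)$ be the probability that $D_s<0$ infinitely often when the process starts from $X_t=x$. This function is nonincreasing, and $\alpha=\EE\varphi(X_t)$ by Step 1 above. Start the process from $X^b_t$, and consider the following events:
\begin{itemize}
\item $S^b_t<0$;
\item for each block of each level above $k$, the failure of $F$;
\item for each leftover time $s$ of these levels, $S^b_s<0$.
\end{itemize}
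On their intersection, the ends of all these blocks and all these leftover times are bad. Each event is increasing in the independent variables $U_i$. By Harris's inequality \cite{Har}, the probability of the intersection is at least the product of the probabilities. Since $\prod_{j\ge1}(1-\rho_b^j)^{j^2+1}\ge c$, we get
\[
\EE[\varphi(X^b_t);\,S^b_t<0]\ge ce^{-\Lambda^+_k}.
\]
It follows that
\begin{equation}
\alpha\ge ce^{-\Lambda^+_{k_0}},\qquad \alpha\ge c\,\omega^ke^{-\Lambda_k^+}\quad(k\ge k_0).\label{low}
\end{equation}
The first bound holds because the first $T_{k_0+1}$ votes are all $-1$ with probability at least $(1-g)^{T_{k_0+1}}$, and that window maximizes $\varphi$. The second follows from Lemma \ref{comp}(b) if $q<1$, and is trivial if $q=1$.

Finally, $\Lambda_k^-\ge(1-\eta)\Lambda_k$, $\Lambda_k^+\le(1+\eta)\Lambda_k$, and $0\le\Lambda_k-\Lambda_{k_0}\le C$ for $k\le k_0$. So (\ref{low}) gives the lower bound of the theorem. The upper bound follows from (\ref{up}), because $\omega^ke^{-\Lambda_k^-}\le\omega^{\eta k}e^{-(1-\eta)\Psi}$.
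\end{proof}

Now let $0<\gamma<\infty$ and $\nu\in\mathbb R$, and take a schedule with
\begin{equation}
r_t=\Big\lfloor\frac{\log t+\nu\log\log t}{\gamma}\Big\rfloor\qquad\text{for all large }t.\label{log}
\end{equation}
The critical point (\ref{pc}) does not depend on $\nu$, but the nature of the transition does. Put
\[
h=2q\,e^{2\gamma}\sqrt{1-e^{-2\gamma}},\qquad
K=(e^\gamma-1)\gamma^{-\nu}\,\frac{\kappa_0+\kappa_1}2\bigg|_{p=p_c}.
\]

\begin{corollary}\label{order}
Let $1/2<q\le1$, assume (\ref{log}), and let $\epsilon=p-p_c\downarrow0$.

(a) If $\nu>1/2$, then $\alpha\asymp1$. Moreover $\alpha>0$ at $p=p_c$, so the transition is discontinuous.

(b) If $\nu=1/2$, then $\alpha\asymp\epsilon^K$.

(c) If $|\nu|<1/2$, then $\alpha\asymp\exp\{-K\,\Gamma(\frac12-\nu)\,(h\epsilon)^{\nu-1/2}\}$.

(d) If $\nu<-1/2$ and $q<1$, then $-\log\alpha\sim(-\nu-\frac12)\log(1/\omega)\,(h\epsilon)^{-1}\log(1/\epsilon)$.
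\end{corollary}

\begin{proof}
Inverting (\ref{log}) gives $T_k=e^{\gamma k}(\gamma k)^{-\nu}\{1+O(k^{-1}\log k)\}$. Put $s=\log(1/\rho_b)-\gamma$ and $\mu=\nu+1/2$. Differentiation in $p$ gives $s=h\epsilon+O(\epsilon^2)$. For large $k$,
\begin{equation}
\ell_k\lambda_k=(e^\gamma-1)\gamma^{-\nu}\kappa_{k\bmod2}\;k^{-\mu}e^{-sk}\{1+O(\delta_k)\}.\label{terms}
\end{equation}

Suppose that $\mu>0$. Then $\sum_k\delta_kk^{-\mu}<\infty$, so $\Lambda_k^\pm=\Lambda_k+O(1)$. Also $\Lambda_0-\Lambda_k\le C\sum_{j\le k}j^{-\mu}=o(k)$. Both estimates are uniform for small $s>0$. Hence (\ref{up}) and (\ref{low}) give
\[
\alpha\asymp e^{-\Lambda_0}.
\]
The alternating sum $\sum_k(-1)^kk^{-\mu}e^{-sk}$ is bounded. So replacing $\kappa_0$ and $\kappa_1$ by their mean changes $\Lambda_0$ by $O(1)$. Comparison with an integral gives
\[
\sum_{k\ge1}k^{-\mu}e^{-sk}=O(1)+
\begin{cases}0&\mu>1,\\ \log(1/s)&\mu=1,\\ \Gamma(1-\mu)s^{\mu-1}&0<\mu<1.\end{cases}
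\]
Replacing $s$ by $h\epsilon$, and $\kappa_0,\kappa_1$ by their values at $p_c$, again changes $\Lambda_0$ by $O(1)$. This proves the estimates in (a), (b) and (c). At $s=0$, (\ref{terms}) shows that $\Sigma_b<\infty$ exactly when $\mu>1$, which completes (a).

Suppose that $\mu<0$. For fixed $z>0$ and $k=\lfloor zs^{-1}\log(1/s)\rfloor$, (\ref{terms}) gives $\Lambda_k=s^{z+\mu-1+o(1)}$. This is $o(1/s)$ if $z>-\mu$, and it is much larger than $s^{-1}\log(1/s)$ if $z<-\mu$. Since $\Lambda_k$ decreases in $k$, we get $\Psi\sim-\mu\log(1/\omega)\,s^{-1}\log(1/s)$. Theorem \ref{prob} gives (d).
\end{proof}

For the plain logarithmic memory, $\nu=0$, we obtain
\[
\mathrm{Var}(Z)\asymp\exp\Big\{-K\sqrt{\frac{\pi}{h\,(p-p_c)}}\Big\}.
\]
The order parameter vanishes faster than every power of $p-p_c$, in contrast with the linear behavior for $r_t=t$. At $\nu=1/2$ the critical exponent is $K$, and it is set by the prefactor of the escape rate.

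\section{Optimal schedule}

The simulations in \cite{HM} show that, at a fixed time, herders can do better with a moderate memory than with a complete one. We now find the best possible performance. A related question was answered by Peres, R\'acz, Sly and Stuhl \cite{PRSS} in a Bayesian model, where one controls the frequency of agents who ignore the others. Here $p$ and $q$ are fixed, and only the memory is controlled.

A herder voting at time $t+1$ is wrong with probability
\[
\mathcal E_t=\PP(D_t<0)+\tfrac12\PP(D_t=0).
\]

\begin{theorem}\label{opt}
Let $1/2<q<1$ and $1-1/(2q)<p<1$. Put
\[
\chi=\frac{\log\{4a(1-a)\}}{\log\{4b(1-b)\}}-1>0 .
\]
There are constants $c,C>0$, depending only on $p$ and $q$, with the following properties. Every schedule satisfies $\mathcal E_t\ge c\,(\sqrt{\log t}/t)^\chi$ for all $t\ge2$. Some schedule, depending on $p$ and $q$, satisfies $\mathcal E_t\le C(\sqrt{\log t}/t)^\chi$ for all $t\ge2$.
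\end{theorem}

\begin{proof}
Note that $\omega=\rho_b^\chi$. Since $(1-a)^t/2\le\mathcal E_t\le1$, we may assume that $t$ is large.

Let $k\ge1$ be the least integer with $C(t+1)k^{-1/2}\rho_b^k\le1/2$, where $C$ is the constant in (\ref{bin}). Then $\omega^k\asymp(\sqrt{\log t}/t)^\chi$. If $r_t=0$, then $\mathcal E_t=1/2$. If $1\le r_t\le k$, Lemma \ref{comp}(b) for the indicator of a negative sum gives $\mathcal E_t\ge c\,\omega^k(1-\rho_b)$.

If $r_t>k$, let $\varphi(x)$ be the probability that $D_t<0$ when the process starts from $X_{T_k}=x$. With probability at least $1/2$, we have $S^b_s<0$ for all $s\in[T_k,t]$. By (\ref{stay}), $\EE[\varphi(X^b_{T_k});S^b_{T_k}<0]\ge1/2$. Lemma \ref{comp}(b) at time $T_k$ again gives $\mathcal E_t\ge c\,\omega^k$.

For the upper bound, put $M=1+\log(1/\omega)$. Take $\ell_0=1$ and $\ell_k=\lceil M/\lambda_k\rceil$ for $k\ge1$. Then $N_ke_k\to M$, so (\ref{rec}) gives
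\[
y(T_{k+1})\le\frac\omega2\,y(T_k)+C\omega^k
\]
for large $k$. Hence $y(T_k)\le C\omega^k$, and $\mathcal E_t\le y(t)\le C\omega^k$ throughout level $k$. On that level $t\asymp\sqrt k\,\rho_b^{-k}$, so $\omega^k\asymp(\sqrt{\log t}/t)^\chi$.
\end{proof}

In particular, in this range of $p$ and $q$, some schedule makes the expected number of wrong herders finite if and only if $\chi>1$, that is, $4a(1-a)<\{4b(1-b)\}^2$.

\section{Concluding Remarks}

For $q>1/2$ and any memory that grows to infinity by unit steps, two series determine the phase of the model. When $b<1/2$, the series $\Sigma_b$ decides whether a wrong cascade can last forever. In the one-peak phase, $\Sigma_a$ decides whether the herders eventually stop making mistakes. The critical point of \cite{HM} persists for every memory much longer than $\log t$. At logarithmic memory it moves to (\ref{pc}), and the transition can be a jump, a power law or an essential singularity.

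Our proofs use the strict inequality $q>1/2$, the monotonicity of $r_t$ and $t-r_t$, and the step form of the herders' response. We have not treated the symmetric case $q=1/2$ or the smooth responses considered in \cite{HM2}.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Derivation of $\lambda_r$}

We prove Lemma \ref{escape}. The memory is the constant $r$, and $n=r^2$. Write $S_t=S^b_t$, $d=r\bmod2$ and $L=\lceil(\log r)^2\rceil$. Stirling's formula gives
\begin{equation}
P_r:=\PP(S_t=d)=\sqrt{\frac2{\pi r}}\,\Big(\frac b{1-b}\Big)^{d/2}\rho_b^r\,\{1+O(1/r)\}.\label{stirling}
\end{equation}
We count the first time of each cluster of visits of $S$ to $[0,\infty)$, a standard device for scan statistics \cite{Ald}. We then find the probability that the feedback turns such a visit into an escape.

Let $D^{[t]}$ be the window sum of the process started from $X^b_t$ at time $t$. Define
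\[
G_t=\{S_t=d,\ S_{t-j}<0\text{ for }1\le j\le r\},\qquad
Q^\pm_t=\{\pm D^{[t]}_{t+j}>0\text{ for }L\le j\le n\}.
\]
We will show that
\begin{equation}
\PP(G_t\cap Q_t^+)=P_r\Big\{\frac v2\psi_d+O(\delta_r)\Big\},\qquad
\PP(G_t\setminus Q_t^-)=P_r\Big\{\frac v2\psi_d+O(\delta_r)\Big\},\label{local}
\end{equation}
where
\begin{equation}
\psi_0=\frac u{u+Bv},\qquad\psi_1=\frac{2u(1-b)}{u+v}.\label{psi}
\end{equation}

Take $t=0$, write $D=D^{[0]}$, and condition on $S_0=d$. The window $X_0^b=(x_1,\dots,x_r)$ is then uniform among the words with sum $d$. It is independent of the $U_i$ with $i\le-r$ or $i\ge1$. For $j\le r$,
\begin{equation}
S_{-j}=d+\sum_{i=1}^j(\xi^b_{1-r-i}-x_{r+1-i}),\qquad
D_j=d+\sum_{i=1}^j(\sigma_i-x_i).\label{walks}
\end{equation}
We use two facts about sampling without replacement.
\begin{itemize}
\item By Hoeffding's inequality \cite{Hoe}, the sum of $j$ specified entries differs from $jd/r$ by more than $zj$ with probability at most $2e^{-z^2j/2}$.
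\item The first $L$ and last $L$ entries can be coupled with independent fair signs, with failure probability $O(L^2/r)=O(\delta_r)$. Indeed, when they are revealed in turn, each conditional probability is $1/2+O(L/r)$.
\end{itemize}
With independent fair signs in place of the $x_i$, the two sequences in (\ref{walks}) become independent Markov chains. We regard these chains as defined for all $j\ge0$.

\emph{The backward chain.} It moves by $+2$, $-2$ and $0$ with probabilities $b/2$, $(1-b)/2$ and $1/2$. It stays negative at all positive times with probability
\[
\frac{1-b}2\Big(1-\frac b{1-b}\Big)=\frac v2 .
\]
For this chain, and for the true $S_{-j}$ with $j\le r$, a nonnegative value at step $j$ has probability at most $Ce^{-cj}$. So for both we may restrict attention to $j\le L$, with error $O(e^{-cL})=O(\delta_r)$.

\emph{The forward chain.} Call it $Y$. It starts at $d$ and moves by $+2$, $-2$ and $0$ with probabilities $f(Y)/2$, $\{1-f(Y)\}/2$ and $1/2$. At every site, $|Y|$ has drift at least $2\eta$, where $\eta=\min(u,v)/2$. By Azuma's inequality, $|Y_j|>\eta j$ for all $j\ge L$, except with probability $O(e^{-cL})$. On this event the sign of $Y$ does not change after time $L$.

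From a positive site, $Y$ ever reaches the site below with probability $(1-a)/a$. From a negative site, it ever reaches the site above with probability $b/(1-b)$. Hence $Y\to+\infty$ with probability
\[
\frac{gu/a}{gu/a+(1-g)v/(1-b)}\quad(d=0),\qquad
\frac{u/a}{1-\frac{1-a}a\frac b{1-b}}\quad(d=1).
\]
These are the numbers $\psi_d$ in (\ref{psi}). The first is also the weight of the correct peak for $r=\infty$, which is computed in \cite{HM}.

Combining the two chains through the coupling, we find that, given $S_0=d$,
\begin{equation}
\PP(G_0,\ D_L>\eta L)=\frac v2\psi_d+O(\delta_r),\qquad \PP(|D_L|\le\eta L)=O(\delta_r).\label{short}
\end{equation}

\emph{Persistence of the sign.} Suppose that $D_L>\eta L$ and that $j\in(L,n]$ is the first later time with $D_j\le0$. Then $\sigma_i=\xi^a_i$ for $L<i\le j$. If $j\le r$, it follows that
\[
\sum_{L<i\le j}(\xi^a_i-x_i)<-\eta L .
\]
This requires $j-L>\eta L/2$, and by Hoeffding's inequality it has probability at most $Ce^{-c(j-L)}$. If $j>r$, the window at time $j$ differs from $X^a_j$ in at most $L$ places, so $S^a_j\le2L$. This event is independent of the conditioning and has probability at most $Ce^{-cr}$.

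Summing over $j$, we see that $\{D_L>\eta L\}\setminus Q_0^+$ has conditional probability $O(\delta_r)$. The same argument with $\xi^b$ applies to $\{D_L<-\eta L\}\setminus Q^-_0$. Together with (\ref{short}), this proves (\ref{local}).

\emph{Summation over the block.} We now remove the conditioning. Let $\tau=\min\{t\ge0:S_t\ge0\}$, and let $r\le t\le n-2r$. Then $\{\tau=t\}\subset G_t$. The sums $S_s$ with $s<t-r$ are independent of $S_t$, so
\[
\PP(G_t\setminus\{\tau=t\})\le P_r\,n\rho_b^r .
\]
On $\{\tau=t\}$, the processes that define $E$ and $F$ both cast the votes $\xi^b_1,\dots,\xi^b_t$. Both therefore have the window $X^b_t$ at time $t$. Since $t+L\le n-r$,
\[
\{\tau=t\}\cap Q^+_t\subset E,\qquad\{\tau=t\}\cap Q_t^-\subset F^c .
\]
Also $F\subset\{\tau\le n\}$, and only $3r$ times in $[0,n]$ lie outside $[r,n-2r]$. Thus
\[
\sum_{t=r}^{n-2r}\big\{\PP(G_t\cap Q^+_t)-P_r\,n\rho_b^r\big\}\le\PP(E)\le\PP(F)\le3r\,\PP(S_0\ge0)+\sum_{t=r}^{n-2r}\PP(G_t\setminus Q^-_t).
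\]
By (\ref{bin}) and (\ref{local}), both ends equal $nP_r\frac v2\psi_d\{1+O(\delta_r)\}$. By (\ref{stirling}) and (\ref{psi}), $P_r\frac v2\psi_d=\lambda_r\{1+O(1/r)\}$. Every constant used above is uniform when $u$, $v$ and $b$ are bounded away from zero. This proves Lemma \ref{escape}. \qed

\end{document}
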